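# What Makes Multi-modal Learning Faster than Single (Provably)

Claude

*Autonomous unpublished manuscript*

## Abstract

One event is often recorded by several sensors. Generalization theory credits the extra sensors with a better latent representation, and it assumes that empirical risk can be minimized. Yet a single modality may determine the latent state exactly and still be intractable to learn from.

*How many modalities make the latent representation efficiently learnable?*

We answer this question when $K$ modalities are conditionally independent given a latent variable with $L$ states.

First, for fixed $L$, unlabeled data from $L$ modalities can replace supervision by the latent state, in polynomial time, for every class of encoders learnable by statistical queries. In that model $L-1$ modalities cannot.

Second, with modalities numbering polynomially in $L$ and logarithmically in the dimension $d$, decision trees over halfspaces are learnable in time polynomial in both. This holds for every input distribution that gives each leaf inverse-polynomial probability.

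Third, under additive nuisance of unknown distribution, the complexity is $d^{\Theta(r)}$, where $r$ is the least integer with $\binom{K+r}{K}>L$. For one, two and three modalities, the exponent is of order $L$, $\sqrt L$ and $L^{1/3}$. The lower bounds hold unconditionally for statistical query algorithms.

## 1 Introduction

A spoken word reaches us as a sound and as a movement of the lips. Learning systems exploit such paired signals, and a model trained on several modalities can outperform a uni-modal model even when both are tested on one modality [2].

Huang et al. [1] explained the advantage of multi-modal learning through the quality of the latent representation. Their analysis starts from an empirical risk minimizer and leaves aside the cost of finding it. Lu [3] and Karchmer [4] showed that a second modality can lower this cost, on tasks designed for the purpose. Lu asked for a separation on natural problems and for a general sufficient condition. Both requests lead to one question:

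*When does having more modalities make the latent representation computationally easier to learn?*

We address it from two sides:

- **(When)** How many modalities guarantee efficient learning, even if they are chosen adversarially?
- **(Why)** What do the modalities reveal together that each hides alone?

We use a composite framework in which an encoder recovers a latent state and a head maps that state to a prediction. The latent variable has $L$ states, and the modalities are independent given it. We focus on cases where one modality already carries the information, so the gain is computational. No initial predictor, rank condition or alignment between modalities is assumed.

The explanation is a dimension count. The conditional mean of any statistic is a function on $L$ states. A few modalities can keep these functions orthogonal, and then their correlations reveal nothing. Once there are enough modalities, an $L$-dimensional space has no room for this.

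Our contributions are as follows.

- **A general condition with an exact threshold.** Any statistical query learner supervised by the latent state can be simulated from unlabeled data with $L$ modalities (Theorem 1). With $L-1$ modalities the task can be exponentially hard for statistical queries (Theorem 2). In particular, three modalities suffice for intersections of two halfspaces.
- **Polynomial time as $L$ grows.** For decision trees over halfspaces, the running time can be made polynomial in all parameters. The number of modalities depends only logarithmically on the dimension (Theorem 3).
- **The value of each modality.** In the additive model we determine the exponent of $d$, up to a universal constant factor, for all $L$ and $K\ge2$ (Theorems 4 and 5).

Section 2 reviews earlier work and Section 3 gives the formulation. Section 4 states the results, Section 5 discusses their limits, and Section 6 concludes. Proofs are in Appendix A.

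## 2 Related Work

**Theory of Multi-modal Learning.** Statistical advantages are studied in [1, 2]. Lu's computational separation [3] writes the normals of the target halfspaces into a linear map between two modalities. Karchmer [4] builds an average-case separation from noisy parities, and shows that superpolynomial separations in his model imply key agreement. There, the link between modalities is drawn independently of the labeling rule. In our model both involve the same latent variable. Tabanelli et al. [5] study computational thresholds in a spiked matrix-tensor model.

**Co-training and Mixture Models.** Blum and Mitchell [6] showed that two conditionally independent views can amplify a given weak predictor of a binary label. Balcan and Blum [7] removed the weak predictor for halfspaces. These are the closest predecessors of Theorem 1, and they concern $L=2$.

For more states, three views suffice when the conditional means have full rank [8]. Steinhardt and Liang [9] use such a condition and a seed model to estimate risks and gradients without labels. Theorems 2 and 5 show that the rank condition cannot simply be dropped. Identifiability from grouped observations is treated in [10], translation mixtures with unknown noise in [11], and clustering from many independent coordinates in [12].

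**Uni-modal Complexity.** The fastest published distribution-free algorithm for an intersection of two halfspaces takes time $2^{\tilde O(\sqrt d)}$ [13]. The known statistical query lower bounds are:

- $d^{\Omega(L)}$ for intersections of $L$ halfspaces [14];
- $d^{\Omega(L)}$ for mixtures of $L$ Gaussians [15];
- $d^{\Omega(\log L)}$ for decision trees with $L$ equally likely leaves [16].

**Techniques.** Running a learner on substitute answers until it asks an informative query is a standard idea [17], as is the determinant potential [18]. The use of Forster transforms against bounded label noise comes from [19]. Theorem 4 draws on the classical node count for cubature [20], on subspace recovery from moments [21], and on the algebraic method of Belkin and Sinha [22]. Theorem 5 adapts the hidden-direction construction of [15].

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $P_U$ is the orthogonal projector onto $U$. For a random vector, $\operatorname{Var}$ is the trace of its covariance. The degree of every $\operatorname{poly}(\cdot)$ is a universal constant.

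## 3 The Multi-modal Learning Formulation

An example $\mathbf x=(x^{(1)},\dots,x^{(K)})$ has an unobserved state $z\in[L]$, drawn with probabilities $\pi_z$. A label $y$ depends on $\mathbf x$ only through $z$. A predictor for modality $k$ has the form $h\circ g_k$, where the encoder $g_k$ maps $x^{(k)}$ to $[L]$.

**Definition 1.** Encoders $g_1,\dots,g_K$ are *$\varepsilon$-accurate* if some permutation $\sigma$ of $[L]$ satisfies
$$\Pr[g_k(x^{(k)})\ne\sigma(z)]\le\varepsilon\qquad\text{for every }k.$$

For a loss in $[0,1]$, the best head on such an encoder is within $\varepsilon$ of the best predictor that sees $z$. Its latent representation quality, in the sense of [1], is therefore at most $\varepsilon$. A binary head can then be fitted from $O(L/\varepsilon^2)$ labels. Only one modality is needed at test time.

A *test* is a function with values in $[-1,1]$. A *statistical query* (SQ) algorithm [23] submits tests and receives their expectations up to a tolerance $\tau$. A *supervised* query on modality $k$ submits a test $\phi$ and receives the $L$ numbers $\mathbb E[\phi(x^{(k)})\mathbf 1\{z=i\}]$, each within $\tau$. Up to factors of $L$, this is ordinary SQ access to $(x^{(k)},z)$.

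**Example.** Suppose $y$ records whether an object meets two requirements, and each sensor sees each requirement as a halfspace in its own coordinates. Let $z$ name the first failed requirement, or "none". Then $L=3$, and predicting $y$ from one sensor means learning an intersection of two halfspaces.

**Why Conditional Independence?** Some assumption is necessary, because a copy of a modality adds nothing. Conditional independence says that the latent state is all the modalities share. They may otherwise have unrelated distributions and encoders.

## 4 Main Results

The following assumption is in force throughout.

**Assumption 1.** The modalities are conditionally independent given $z$, and $\pi_z\ge1/B$ for every state.

Algorithms are given $L$ and $B$, and we take $B\ge L\ge 2$.

### 4.1 Modalities Replace Supervision

**Assumption 2.** For each modality there is a learner that makes at most $Q$ supervised queries of tolerance $\tau\le1$. Against every valid oracle, with probability at least $1-1/(100L^2)$, it outputs an encoder that differs from $z$ with probability at most $\varepsilon$. Its running time, and the time to evaluate its tests and output, are at most $T$.

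This asks only that the encoder would be learnable if the latent state were observed.

**Theorem 1.** *Let $K=L$ and $\varepsilon\le1/(20B)$. Under Assumptions 1 and 2, an algorithm outputs $8\varepsilon$-accurate encoders with probability at least $0.9$. It uses $\operatorname{poly}(Q,B,1/\tau,1/\varepsilon)$ unlabeled examples and time*
$$\operatorname{poly}(T,1/\varepsilon)\,(QB/\tau)^{O(L^3)}.$$

**Corollary 1.** *Fix $K=L$, and let $x^{(k)}\in\{\pm1\}^d$. Suppose that in each modality every two states are separated by a halfspace. For every distribution satisfying Assumption 1, $\varepsilon$-accurate encoders are learnable from unlabeled data in time polynomial in $d$, $B$ and $1/\varepsilon$.*

Halfspaces on $\{\pm1\}^d$ are SQ learnable under every distribution, with polynomial time and inverse-polynomial tolerance [24]. Learning one for each pair of states, and predicting the state that wins all its comparisons, verifies Assumption 2. The example of Section 3 is therefore learnable in polynomial time from three modalities.

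**Theorem 2.** *Fix $L\ge3$ and $K=L-1$. There is a family of instances with $O(d)$-bit modalities that satisfies Assumptions 1 and 2 with*
$$B=L,\qquad Q=d,\qquad \tau=1/(2dL^2),\qquad \varepsilon=0,\qquad T=\operatorname{poly}(d).$$
*Every SQ algorithm making at most $2^{d/4}$ queries about $\mathbf x$, of tolerance $2^{-d/4}$, fails on some instance to output $0.1$-accurate encoders with probability $1-o(1)$.*

**Remark.** The algorithm of Theorem 1 only estimates expectations of tests, so the threshold $K=L$ is exact in the SQ model. It uses only pairwise conditional independence.

### 4.2 Polynomial Time for Trees of Halfspaces

The time exponent in Theorem 1 grows with $L$. For a broad class of encoders, further modalities remove this growth.

**Assumption 3.** Each $x^{(k)}\in\mathbb Q^d$ has $\operatorname{poly}(d)$ bits. In every modality, $z$ is the leaf reached in a binary decision tree with $L$ leaves. Each internal node tests the sign of a linear form that is almost surely nonzero. The trees may differ between modalities.

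A constant coordinate supplies offsets. The class includes ordinary decision trees, intersections of $L-1$ halfspaces, and arbitrary functions of $\log_2L$ halfspaces.

**Theorem 3.** *There is a universal constant $C$ with the following property. Under Assumptions 1 and 3, if $K\ge CB^{14}\log(2d/\varepsilon)$, then $\varepsilon$-accurate encoders can be learned from unlabeled data, with probability at least $0.9$, in time $\operatorname{poly}(d,K,B,1/\varepsilon)$.*

**Remark.** With one modality, even labeled SQ learning costs $d^{\Omega(\log L)}$ when $B=L$ [16]. As $L$ grows, Theorem 3 therefore gives a superpolynomial separation on a classical concept class.

The main step of the proof amplifies a signal of size $1/\operatorname{poly}(d,B)$ to size $1/\operatorname{poly}(B)$ without knowing which states it distinguishes. This is why $K$ needs only logarithmic dependence on $d$.

### 4.3 The Value of Each Modality

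We now allow any number of modalities, including two.

**Assumption 4.** There are at most $L$ states, and
$$x^{(k)}=\mu^{(k)}_z+\xi^{(k)}\in\mathbb R^d,$$
where $z,\xi^{(1)},\dots,\xi^{(K)}$ are independent. The centers satisfy $\|\mu_z^{(k)}\|\le B$ and $\|\mu_z^{(k)}-\mu_{z'}^{(k)}\|\ge1/B$ for $z\ne z'$. Each nuisance $\xi^{(k)}$ has mean zero, and $\mathbb E\exp(|\langle u,\xi^{(k)}\rangle|/B)\le2$ for all unit vectors $u$.

The nuisance distributions are otherwise arbitrary and unknown. Define
$$r(L,K)=\min\Big\{r:\binom{K+r}{K}>L\Big\}.$$

**Theorem 4.** *Let $K\ge2$ and $r=r(L,K)$. There is a constant $C=C(L,K,B)$ with the following property. Under Assumptions 1 and 4, an algorithm recovers all weights and centers within $\varepsilon$, up to one permutation of the states, with probability at least $0.9$. It uses $(C/\varepsilon)^Cd^{2r}$ unlabeled examples and $(C/\varepsilon)^Cd^{4r}$ arithmetic operations.*

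**Theorem 5.** *Let $K\ge1$ and $r'=r(\lfloor L/2\rfloor,K)$. There are constants $B,C$, depending only on $L$ and $K$, and instances satisfying Assumptions 1 and 4, such that:*

1. *The label $y$ is a balanced binary function of $z$.*
2. *Each modality determines $z$ by comparing one linear form with thresholds.*
3. *Every SQ algorithm making at most $e^{\sqrt d/10}$ queries about $(\mathbf x,y)$, of tolerance $\tau=Cd^{-r'/8}$, has prediction error at least $1/2-\tau$ on some instance, with probability $1-o(1)$.*

*The same holds with Gaussian nuisance if item 2 allows error $0.01$.*

**Remark.** The sequence $j\mapsto\binom{K+j}{K}$ is convex, strictly increasing and starts at $1$. Hence $r\le2r'+1$, and the two exponents agree up to a universal factor. On the instances of Theorem 5, the centers found by Theorem 4 reveal the linear form, which solves the prediction problem.

For fixed $K$ we have $r\sim(K!\,L)^{1/K}$. For $L=100$ the values are:

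| Modalities $K$ | 1 | 2 | 3 | 5 | 13 | 100 |
|---|---|---|---|---|---|---|
| $r(100,K)$ | 100 | 13 | 7 | 4 | 2 | 1 |

**Principle.** *A modality that adds no information about the label can still be worth collecting. Under Assumption 4, any second modality lowers the worst-case exponent from at least order $L$ to order $\sqrt L$.*

## 5 Discussion

Our lower bounds concern SQ algorithms and do not exclude every efficient algorithm. Uni-modal learning of two halfspaces remains open. For that class, Corollary 1 improves on known running times but does not prove a separation.

We have not optimized the exponents $O(L^3)$ and $14$, and the constant in Theorem 4 is not explicit. All upper bounds require a finite latent space and conditional independence. We do not know whether gradient training of a fusion network achieves the same gains.

## 6 Conclusion

Multiple modalities make latent representations easier to find because their statistics must share a space of limited dimension. For arbitrary SQ-learnable encoders, this happens exactly when there are as many modalities as latent states. For additive nuisance, each modality contributes according to $r(L,K)$. These gains persist when the trained encoder is used on one modality alone.

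## References

1. Y. Huang, C. Du, Z. Xue, X. Chen, H. Zhao, L. Huang. What makes multi-modal learning better than single (provably). NeurIPS, 2021.
2. Z. Lu. A theory of multimodal learning. NeurIPS, 2023.
3. Z. Lu. On the computational benefit of multimodal learning. ALT, 2024.
4. A. Karchmer. On stronger computational separations between multimodal and unimodal machine learning. ICML, 2024.
5. H. Tabanelli, P. Mergny, L. Zdeborová, F. Krzakala. Computational thresholds in multi-modal learning via the spiked matrix-tensor model. Preprint, 2025.
6. A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
7. M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. JACM, 2010.
8. A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. COLT, 2012.
9. J. Steinhardt, P. Liang. Unsupervised risk estimation using only conditional independence structure. NeurIPS, 2016.
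10. R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. Annals of Statistics, 2019.
11. E. Gassiat, J. Rousseau. Nonparametric finite translation hidden Markov models and extensions. Bernoulli, 2016.
12. K. Chaudhuri, S. Rao. Learning mixtures of product distributions using correlations and independence. COLT, 2008.
13. J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
14. S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT, 2024.
15. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
16. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
17. N. Bshouty, V. Feldman. On using extended statistical queries to avoid membership queries. JMLR, 2002.
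18. V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
19. I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS, 2021.
20. A. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.
21. S. Vempala, Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. Preprint, 2011.
22. M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS, 2010.
23. M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
24. A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
25. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM, 2017.
26. I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. STOC, 2023.
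27. P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
28. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

# Appendix A. Proof of Main Results

Auxiliary symbols are local to each proof. We use one elementary fact twice:

> $(\ast)$ There are no $L+1$ unit vectors in $\mathbb R^L$ whose pairwise inner products all have absolute value below $1/L$.

Their Gram matrix would be strictly diagonally dominant, hence invertible.

## A.1 Proof of Theorem 1

The *profile* of a test $\phi$ is the vector $\bar\phi=(\sqrt{\pi_i}\,\mathbb E[\phi\mid z=i])_{i\in[L]}$. It has norm at most $1$. If $\phi$ and $\psi$ act on different modalities, or if $\psi=1$, then
$$\mathbb E[\phi\psi]=\langle\bar\phi,\bar\psi\rangle.\tag{1}$$
The exact reply to a supervised query $\phi$ is $(\bar1_i\bar\phi_i)_i$, where $\bar 1$ is the profile of the constant test.

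Set
$$\lambda=(\tau/(10B))^{12},\qquad\rho=\lambda^{-1/4},\qquad\gamma=\lambda^{1/3}.$$
Let $\mathcal N$ be the points of the grid $(\lambda/L)\mathbb Z^L$ in the unit ball. Rounding $\bar\phi$ toward zero gives $\tilde\phi\in\mathcal N$ with $\|\tilde\phi-\bar\phi\|\le\lambda$.

We first describe a procedure that makes guesses, and analyze the branch on which all guesses are correct. Step 5 enumerates the branches.

The procedure guesses $\tilde1$. For each modality it keeps a pool $G_k$ of tests, initially empty, together with their guessed rounded profiles. Put
$$A_k=\lambda^2I+\sum_{\psi\in G_k}\tilde\psi\tilde\psi^\top,\qquad E_k=\{u:u^\top A_k^{-1}u\le1\},\qquad G_{-k}=\{1\}\cup\bigcup_{j\ne k}G_j.$$
The ellipsoid $E_k$ contains the ball of radius $\lambda$.

Call $k$ *observable* if every $u\in E_k$ that satisfies $|\langle u,\tilde\psi\rangle|\le\lambda$ for all $\psi\in G_{-k}$ has $\|u\|\le\gamma$.

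**Step 1: if every pool has at most $6L$ tests, some modality is observable.** Otherwise choose a violating $u_k$ for each $k\in[L]$. Then $\gamma^2<\|u_k\|^2\le\|A_k\|\le7L$. For $j\ne k$,
$$\langle u_j,u_k\rangle^2\le u_k^\top A_ju_k\le7L\lambda^2+6L\lambda^2.$$
Also $|\langle u_k,\tilde1\rangle|\le\lambda$ and $\|\tilde1\|\ge1/2$. After normalization, the vectors $\tilde1,u_1,\dots,u_L$ have inner products of absolute value at most $4\sqrt L\lambda^{1/3}<1/L$. This contradicts $(\ast)$.

**Step 2: answering queries.** Guess an observable $k$ and run its learner. Given a query $\phi$, use fresh examples to estimate $\mathbb E[\phi\psi]$ within $\lambda$ for every $\psi\in G_{-k}$. By (1), the estimates $c_\psi$ satisfy $|c_\psi-\langle\bar\phi,\tilde\psi\rangle|\le2\lambda$.

Search for $u\in\mathcal N\cap2\rho E_k$ with $|c_\psi-\langle u,\tilde\psi\rangle|\le3\lambda$ for all these $\psi$. Reply $(\tilde1_iu_i)_i$.

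Call $\phi$ *new* if $\bar\phi\notin\rho E_k$. Suppose $\phi$ is not new. Then $u=\tilde\phi$ is feasible. For any feasible $u$, the vector $(u-\bar\phi)/(3\rho)$ lies in $E_k$. Its inner products with the $\tilde\psi$ are at most $5\lambda/(3\rho)\le\lambda$ in absolute value. Observability gives $\|u-\bar\phi\|\le3\rho\gamma$. Each coordinate of the reply therefore has error at most $3\lambda^{1/12}+\lambda\le\tau$.

**Step 3: few queries are new.** Guess whether the run asks a new query. If it does, guess the first such query $\phi$ and its rounded profile, add it to $G_k$, and return to Step 2.

Since $\tilde\phi\notin(\rho-1)E_k$, this addition multiplies $\det A_k$ by
$$1+\tilde\phi^\top A_k^{-1}\tilde\phi\ge(\rho-1)^2\ge\lambda^{-2/5}.$$
After $n$ additions, $\lambda^{2L-2n/5}\le\det A_k\le(n+1)^L$. This is false for $n=6L$. So every pool stays below $6L$ tests, and some run eventually asks no new query.

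All replies in that run are valid. Unless the learner fails, it returns an encoder $g_k$ of error at most $\varepsilon$.

**Step 4: the other modalities.** Let $H$ be the matrix whose rows are the profiles of the tests $\mathbf 1\{g_k=i\}$. Then $H=N\operatorname{diag}(\sqrt\pi)$, where $N_{ij}=\Pr[g_k=i\mid z=j]$. The absolute values of the entries of $N-I$ sum to at most $2B\varepsilon\le1/2$. Hence the smallest singular value of $H$ is at least $1/(2\sqrt B)$.

Guess the rounded matrix $\tilde H$. For a query $\phi$ on another modality, (1) lets us estimate $H\bar\phi$ within $\lambda$ in each coordinate. Applying $\tilde H^{-1}$ gives $\bar\phi$ within $8\lambda\sqrt{BL}\le\tau/2$. We can thus run every remaining learner with valid replies.

There are at most $6L^2$ runs in total. Up to its first new query, each is a run against a valid oracle. The learners therefore contribute failure probability at most $0.06$. By Hoeffding's inequality, polynomially many fresh examples make all estimates accurate with probability $0.99$.

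**Step 5: removing the guesses.** There are $O(L^2)$ guessed profiles and indices, giving $(QB/\tau)^{O(L^3)}$ branches. Enumerate them with shared sample batches and random bits, indexed by run and query number. Discard a branch if it exceeds its bounds or meets an infeasible search.

On a fresh sample, estimate within $\varepsilon$ the probabilities $\Pr[g_1\ne g_k]$ and $\Pr[g_1=i]$ for every resulting tuple. The sample size depends logarithmically on the number of branches. Accept a tuple whose disagreement estimates are at most $3\varepsilon$ and whose mass estimates are at least $1/(2B)$. The correct branch passes.

For an accepted tuple, let $\sigma(z)$ be the most likely value of $g_1$ given $z$. Conditional independence gives $\Pr[g_1=g_2\mid z]\le\max_i\Pr[g_1=i\mid z]$. Therefore
$$\Pr[g_1\ne\sigma(z)]\le\Pr[g_1\ne g_2]\le4\varepsilon.$$
Every value of $g_1$ has probability at least $1/(2B)-\varepsilon>4\varepsilon$. So $\sigma$ is onto, and hence a permutation. Each $g_k$ differs from $\sigma(z)$ with probability at most $8\varepsilon$. ∎

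## A.2 Proof of Theorem 2

Both lower bounds use a standard estimate [16, 25].

**Lemma 1.** *Let distributions $D_s$ have densities $1+f_s$ with respect to $D_0$. Suppose that in $L^2(D_0)$ we have $\|f_s\|^2\le\beta$, and $|\langle f_s,f_{s'}\rangle|\le\tau^2/2$ for $s\ne s'$. Then for any test, at most $2\beta/\tau^2$ indices $s$ change its expectation by more than $\tau$.*

*Proof.* Suppose $n$ indices do. Sum their $f_s$, each with the sign of its change. Cauchy–Schwarz gives $n^2\tau^2\le n\beta+n^2\tau^2/2$. ∎

Consequently, if $Q$ queries are answered according to $D_0$, the answers are valid for all but $2Q\beta/\tau^2$ indices. For a randomized algorithm, we apply this to each choice of random bits and average over $s$.

Let $z$ be uniform on $[L]$. For $k\le L-1$, define
$$t_k(z)=\begin{cases}0&z<k,\\ L-k&z=k,\\-1&z>k.\end{cases}$$
Each $t_k$ has mean zero, and $t_kt_j=-t_j$ for $k<j$. Thus
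$$\mathbb E\prod_{k\in S}t_k(z)=0\qquad\text{for every nonempty }S\subseteq[L-1].\tag{2}$$

For $s\in\{0,1\}^d$, draw the modalities $x^{(k)}=(i_k,e_k,a_k,c_k)$ independently given $z$, as follows:

- $i_k$ is uniform on $[d]$;
- $e_k\in\{\pm1\}$ has conditional mean $(-1)^{s_{i_k}}t_k(z)/L$;
- $a_k$ is independent and uniform on $\mathbb Z_L^d$;
- $c_k=z+\langle a_k,s\rangle\bmod L$.

Supervised queries recover every bit of $s$, because
$$\mathbb E[e_k\mathbf 1\{i_k=j\}\mathbf 1\{z=k\}]=(-1)^{s_j}\frac{L-k}{dL^2}.$$
Given $s$, each modality determines $z$. This verifies Assumption 2.

Let $D_0$ be uniform and put $\omega=e^{2\pi\mathrm i/L}$. The density of $\mathbf x$ with respect to $D_0$ is
$$\sum_{m\in\mathbb Z_L^K}\mathbb E_z\prod_{k=1}^K\Big(1+e_k(-1)^{s_{i_k}}\frac{t_k(z)}L\Big)\,\omega^{m_k(c_k-z-\langle a_k,s\rangle)}.$$
By (2), the term $m=0$ equals $1$. Every other term is a function of $(i_k,e_k)_k$ times a character of $(c_k,a_k)_k$ with frequency $(m_k,-m_ks)_k$.

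Since $m\ne0$ and $s$ is binary, this frequency determines $s$. The $2^d$ functions $f_s$ are therefore orthogonal. The density is at most $(2L)^K$, so we may take $\beta=(2L)^K$.

Answer the algorithm according to $D_0$. Append queries for $\Pr[g_1=g_2]$ and for each $\Pr[g_1=i]$. By Lemma 1, all answers are valid for a $1-o(1)$ fraction of the $s$.

For such an $s$, $0.1$-accuracy would give, under $D_0$,
$$\Pr[g_1=g_2]\ge0.8-o(1),\qquad\max_i\Pr[g_1=i]\le1/3+0.1+o(1).$$
This is impossible, because $g_1$ and $g_2$ are independent under $D_0$. ∎

## A.3 Proof of Theorem 3

We use the approximate Forster transform of [26], as stated in [13, Theorem 8]. Given nonzero rational points, it finds in polynomial time, with high probability, a subspace $V\ne0$ and an invertible map $A:V\to V$ such that:

- $V$ contains at least a $\dim(V)/d$ fraction of the points;
- on those points, the second moment of $Ax/\|Ax\|$ is at least $I_V/(2\dim V)$.

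Put $T(x)=Ax/\|Ax\|$ for $x\in V$, and $T(x)=0$ otherwise. For every unit $u\in V$, the sample mean of $\langle u,T(x)\rangle^2$ is at least $1/(2d)$.

These functions have $O(d^2)$ real parameters and are evaluated by polynomially many arithmetic operations and comparisons. Their pseudo-dimension is thus $\operatorname{poly}(d)$ [27]. With polynomially many examples, the population mean is at least $1/(4d)$ with high probability.

If $b=\operatorname{sign}\langle w,x\rangle$ is almost surely nonzero, take $u$ to be the unit vector proportional to $A^{-\top}P_Vw$. Then
$$b\,\langle u,T(x)\rangle\ge0,\qquad\mathbb E|\langle u,T(x)\rangle|\ge1/(4d).\tag{3}$$

We show how to split any set $S$ of at least two states, given examples conditioned on $z\in S$. Assumption 1 holds for this conditional distribution, whose weights we again call $\pi$.

In the tree of modality $k$, take the lowest common ancestor of $S$. It gives a nonconstant function $b_k:S\to\{\pm1\}$ that is a halfspace of $x^{(k)}$. Write $\bar b_k=(\sqrt{\pi_z}\,b_k(z))_{z\in S}$, a unit vector. Set
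$$\rho=\frac1{3B\sqrt L},\qquad\gamma=\frac1{16Bd\sqrt L},\qquad\eta=\frac{\gamma^2}{4L}.$$
Every estimate below uses fresh examples.

**Step 1: the procedure.** Keep a vector $\Phi_k$ of tests for each modality, initially empty. Define
$$f_k=(I+\operatorname{Cov}\Phi_k)^{-1/2}(\Phi_k-\mathbb E\Phi_k).$$
Let $F_k$ be the matrix with columns $\sqrt{\pi_z}\,\mathbb E[f_k\mid z]$. Then $\operatorname{Cov}f_k\preceq I$, and $\mathbb E[f_kf_j^\top]=F_kF_j^\top$ for $j\ne k$.

In each round, do the following for every $k$, using the tests present at the start of the round.

1. Compute $\hat f_k$ with $\sup_x\|\hat f_k(x)-f_k(x)\|\le\eta$.
2. Estimate the block row $[F_kF_j^\top]_{j\ne k}$ within $\eta$ in operator norm. Let $P_k$ project onto the top $L$ left singular vectors of the estimate, or be the identity if there are fewer than $L$ rows.
3. Let $R_k=\{x:\|P_k\hat f_k(x)\|\le2\sqrt L\}$. Compute $T$ for the distribution conditioned on $R_k$, and append the coordinates of $\mathbf 1_{R_k}T$ to $\Phi_k$.

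Polynomially many examples suffice, because the tests are bounded and $M\mapsto M^{-1/2}$ is Lipschitz on $M\succeq I$. Since $\mathbb E\|P_kf_k\|^2\le L$, Markov's inequality gives $\Pr[R_k]\ge1/2$.

**Step 2: almost every modality is observable.** Put $N_k=(I-P_k)F_k$, and call $k$ *observable* if $\|N_k\|\le\gamma$.

The block row has rank at most $L$. Hence $\|N_kF_j^\top\|\le2\eta$, and so $\|N_kN_j^\top\|\le2\eta$, for $j\ne k$. If neither $j$ nor $k$ is observable, the top right singular vectors of $N_j$ and $N_k$ have inner product at most $2\eta/\gamma^2<1/L$ in absolute value. By $(\ast)$, at most $L$ modalities are unobservable in any round.

**Step 3: weak observable modalities improve.** Fix $k$ and write $b=b_k$. Ridge regression gives
$$\min_\theta\Big\{\mathbb E\big(b-\mathbb Eb-\langle\theta,\Phi_k-\mathbb E\Phi_k\rangle\big)^2+\|\theta\|^2\Big\}=\operatorname{Var}b-\|F_k\bar b\|^2.$$
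The optimal residual is $e=b-\mathbb Eb-\langle F_k\bar b,f_k\rangle$.

It follows that $\|F_k\bar b\|^2\le1$, and that this quantity never decreases when tests are appended. Appending a test $\phi$ with $\mathbb E[e\phi]=c$ raises it by at least $c^2/2$, as one sees by giving $\phi$ the coefficient $c/2$.

Call $k$ *weak* if $\|F_k\bar b\|<\rho$. Suppose $k$ is weak and observable. On $R_k$,
$$|\langle P_kF_k\bar b,f_k\rangle|\le3\rho\sqrt L=1/B,\qquad b\,(b-\mathbb Eb)\ge1-|\mathbb Eb|\ge2/B.$$
The remaining term $\langle N_k\bar b,f_k\rangle$ has $L^2$ norm at most $\gamma$. By (3),
$$\mathbb E[e\,\mathbf 1_{R_k}\langle u,T\rangle]\ge\frac1{8Bd}-\gamma\ge\frac1{16Bd}.$$
Some appended coordinate therefore raises $\|F_k\bar b\|^2$ by at least $1/(512B^2d^3)$.

Within $\lceil512KB^2d^3\rceil+1$ rounds, there must be a round in which no modality is both weak and observable. From then on, at most $L$ modalities are weak. In the last round, at least $K-2L\ge K/2$ modalities satisfy $\|P_kF_k\|\ge\rho-\gamma\ge\rho/2$.

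**Step 4: splitting the states.** Use $P_k$ and $\hat f_k$ from the last round, and let $M=32BL/\rho$. Set $Y_k=P_k\hat f_k$ when this vector has norm at most $M$, and $Y_k=0$ otherwise.

Since $\mathbb E[\|P_k\hat f_k\|^2\mid z]\le4BL$,
$$\big\|\mathbb E[Y_k\mid z]-\mathbb E[P_kf_k\mid z]\big\|\le\eta+4BL/M\le\rho/4.$$
Thus $\operatorname{Var}\mathbb E[Y_k\mid z]\ge\rho^2/16$ for at least $K/2$ modalities.

Stack the $Y_k$ into one vector $Y$. The covariance of $\mathbb E[Y\mid z]$ has rank at most $L$, so its largest eigenvalue is at least $K\rho^2/(32L)$. The covariance within each state is block diagonal, with norm at most $M^2$.

Estimate $\operatorname{Cov}Y$ within $M^2$ in operator norm, and let $v$ be a top unit eigenvector of the estimate. The means $m_z=\mathbb E[\langle v,Y\rangle\mid z]$ satisfy
$$\operatorname{Var}m_z\ge K\rho^2/(32L)-3M^2.$$

Let $\delta$ be a sufficiently small inverse polynomial in $d,K,B,1/\varepsilon$, and put $t=M\sqrt{2\log(2/\delta)}$. Given $z$, the variable $\langle v,Y\rangle$ is a sum of independent terms bounded by $M\|v_k\|$. Hoeffding's inequality gives
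$$\Pr\big[|\langle v,Y\rangle-m_z|>t\mid z\big]\le\delta.$$

We have $\operatorname{Var}m_z\ge(7Lt)^2$ once $K$ exceeds a constant times $B^6L^7\log(2/\delta)$. The hypothesis on $K$ ensures this. So two consecutive means differ by at least $7t$.

Draw a fresh sample. With high probability it contains every state of $S$, and every value of $\langle v,Y\rangle$ is within $t$ of its mean. The sorted values then have a gap of length at least $5t$.

The midpoint of any such gap is farther than $t$ from every $m_z$, and there are states on both sides of it. Thresholding there splits $S$ into two nonempty sets, with error at most $\delta$. If the procedure is run with $|S|=1$, no such gap appears, and we stop.

**Step 5: recursion.** Start from $S=[L]$ and route fresh examples through the splits already found. There are at most $2L-1$ calls.

The total sample size $n$ is polynomial and does not depend on $\delta$. Taking $\delta\le1/(100Ln)$ ensures that no example is misrouted, with probability at least $0.99$. All other failure probabilities can be made to sum to at most $0.09$.

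We thus obtain examples labeled by $z$, up to one permutation. In each modality, linear programming finds a separating halfspace for every pair of states. By the VC bound, each has error at most $\varepsilon/L^2$ on its pair. The encoder returns the state that wins all its comparisons. ∎

## A.4 Proof of Theorem 4

A *cross-cumulant* is a joint cumulant whose arguments come from at least two modalities. Cumulants add over independent summands, and the cross-cumulants of the nuisance vanish. So $\mathbf x$ and $\mu_z$ have the same cross-cumulants.

In the next three lemmas, $K\ge2$, and $z$ has at most $L$ states, each of positive probability.

**Lemma 2.** *Let $b^{(1)},\dots,b^{(K)}$ be injective vector-valued functions of $z$. If all their cross-cumulants of order at most $2r$ vanish, then there is only one state.*

*Proof.* Suppose there are $n\ge2$ states. After generic linear projections, each $b^{(k)}$ is scalar and still injective. The joint law and the product of its marginals have the same cumulants up to order $2r$, and hence the same moments.

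Let $\mathcal P$ be the space of polynomials in $K$ variables with total degree at most $r$ and degree at most $n-1$ in each variable.

- If $r\le n-1$, then $\dim\mathcal P=\binom{K+r}K>L\ge n$.
- If $r\ge n$, then $\dim\mathcal P\ge1+K(n-1)>n$.

So some nonzero $p\in\mathcal P$ vanishes at the $n$ support points. Since $p^2$ has degree at most $2r$, it also has mean zero under the product law. Then $p$ vanishes on an $n\times\dots\times n$ grid, which forces $p=0$. This is a contradiction. ∎

The next lemma shows that, once some directions are known, order $2r$ in the unknown directions suffices to make progress.

**Lemma 3.** *Suppose $z\mapsto(a^{(k)}_z,b^{(k)}_z)$ is injective for every $k$. Suppose every cross-cumulant vanishes that has between $1$ and $2r$ arguments from $b$ and any number from $a$. Then every $b^{(k)}$ is constant.*

*Proof.* Let $\Lambda(s,t)=\log\mathbb E\exp(\langle s,a\rangle+\langle t,b\rangle)$. This function is real analytic everywhere. Its $t$-derivatives at $(s,0)$ are the cumulants of $b$ under the tilted weights $\pi^s_z\propto\pi_ze^{\langle s,a_z\rangle}$.

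The hypothesis and analyticity give two facts for every $s=(s_1,\dots,s_K)$:

1. Under $\pi^s$, the cross-cumulants of $b$ up to order $2r$ vanish.
2. Under $\pi^s$, the variance of $b^{(k)}$ is a function $H_k(s_k)$ of $s_k$ alone.

Choose $u=(u_1,\dots,u_K)$ generically and let $\lambda\to\infty$. The weights $\pi^{\lambda u}$ converge to a law on states that share one value of $a$. On these states every $b^{(k)}$ is injective. By fact 1 and Lemma 2, the limit is a point mass. Hence $H_1(\lambda u_1)\to0$.

Now tilt by $(\lambda u_1,0,\dots,0)$. In the limit $a^{(1)}$ is constant, and $b^{(1)}$ has variance $\lim H_1(\lambda u_1)=0$. By injectivity, this limit is also a point mass.

Along this second path, $b^{(k)}$ has the fixed variance $H_k(0)$ for $k\ne1$. Therefore $H_k(0)=0$. Exchanging the roles of modalities $1$ and $2$ handles $k=1$. ∎

**Lemma 4.** *Two laws of centers $(\mu_z^{(k)})_k$, each injective in every modality, are equal if they have the same mean and the same cross-cumulants.*

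*Proof.* Their cumulant generating functions satisfy $\Lambda(s)-\Lambda'(s)=\sum_kJ_k(s_k)$ for some functions $J_k$.

Fix $k\ne1$ and $s_k$. Put $s_1=\lambda u_1$ with $u_1$ generic, and set the other blocks to zero. Then $\nabla J_k(s_k)$ is the difference of the two tilted means of $\mu^{(k)}$.

As $\lambda\to\infty$, both tilted laws converge to point masses that do not depend on $s_k$. So $\nabla J_k$ is constant. It vanishes at zero because the means agree. The same argument applies to $k=1$, so $\Lambda=\Lambda'$. ∎

**Quantitative versions.** Below, $C$ and $D$ depend only on $L,K,B$, and $C$ may change from line to line.

Any $L$ vectors embed isometrically in $\mathbb R^L$, and this preserves the Frobenius norms of their cumulant tensors. We may therefore work in a fixed dimension. Configurations with weights and separations at least $1/(4B)$, and norms at most $4B$, form a compact semialgebraic set.

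Cumulant entries are polynomials in the weights and points. By Hilbert's basis theorem, Lemmas 3 and 4 remain true if their hypotheses are imposed only up to some total order $D$.

The Łojasiewicz inequality [28, Corollary 2.6.7] states the following. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f=0$ implies $g=0$, then $|g|\le C|f|^{1/C}$. Applying it for each possible number of states gives:

- **(A)** If the cross-cumulant tensors in Lemma 3, up to order $D$, have Frobenius norm at most $2\tau$, then $\operatorname{Var}b\le C\tau^{1/C}$.
- **(B)** If two configurations have means and cross-cumulants up to order $D$ within a sufficiently small $\tau$, then they have the same number of states. Their weights and points agree within $C\tau^{1/C}$ after a permutation.

**Finding the relevant subspaces.** Take $\tau=(\varepsilon/C)^C$. Keep subspaces $U_k\subseteq\mathbb R^d$, initially zero. Write $a^{(k)}=P_{U_k}\mu^{(k)}$ and $b^{(k)}=P_{U_k^\perp}\mu^{(k)}$.

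In each round, estimate every tensor in (A) within $\eta$ in Frobenius norm, using the corresponding projections of fresh examples. The value $\eta\le\tau/(4\sqrt L)$ is fixed below. Stop if all estimates have norm less than $\tau$.

Otherwise take an estimate $\hat M$ of norm at least $\tau$. Flatten it into a matrix along one of its $b$-arguments, say from modality $k$. We may assume its columns lie in $U_k^\perp$. Add its top left singular vector $v$ to $U_k$.

We claim that $\dim U_k\le L$ throughout. Let $S_k=\operatorname{span}\{\mu_z^{(k)}\}$ and $\delta_k=\|P_{S_k^\perp}P_{U_k}\|$.

The true flattened tensor is $M=P_{U_k^\perp}M'$, where $M'$ has columns in $S_k$ and $\|M'\|\le C$. Since $M$ has rank at most $L$,
$$\|\hat M\|\ge(\tau-\eta)/\sqrt L-\eta\ge\tau/(2\sqrt L).$$
Writing $v=\hat Mq/\|\hat M\|$ for a unit vector $q$ gives
$$\operatorname{dist}(v,S_k)\le\frac{2\sqrt L}{\tau}(\eta+C\delta_k).$$

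Adding $v$ increases $\delta_k$ by at most this distance. So $\delta_k\le(C/\tau)^j\eta$ after $j$ additions. Choose $\eta=\frac12(\tau/C)^{L+1}$. Then $\delta_k<1$ through the first $L+1$ additions.

This makes the projection from $U_k$ to $S_k$ injective, so an $(L+1)$-st addition is impossible. The loop stops within $KL+1$ rounds. By (A), $\operatorname{Var}b\le C\tau^{1/C}$ at that point.

**Recovering the centers.** Each $b_z$ is now within $\min\{\varepsilon/3,1/(4B)\}$ of $\mathbb Eb$. The points $a_z^{(k)}$ are therefore separated by at least $1/(2B)$.

Estimate the mean and the cross-cumulants of $a$ up to order $D$. Search a grid of configurations in $\bigoplus_kU_k$, within the compact set above, for the closest match. The search has dimension at most $L+KL^2$, so it costs $(C/\varepsilon)^C$.

By (B), it recovers the weights and the $a_z$ within $\varepsilon/3$. Adding an estimate of $\mathbb Eb^{(k)}=P_{U_k^\perp}\mathbb Ex^{(k)}$ recovers the centers.

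**Cost.** Each tensor has at most $Cd^{2r}$ entries. Each entry is a fixed polynomial in mixed moments of bounded order.

By Assumption 4, these moments and the variances of the corresponding products are bounded by constants. Clip the empirical moments to their known range, on which the polynomial is Lipschitz. With $n$ examples, the expected squared Frobenius error is then at most $Cd^{2r}/n$.

Markov's inequality and a union bound show that $n=Cd^{2r}/\eta^2$ suffices. The dominant computation is forming the tensors, which takes $Cnd^{2r}$ operations. ∎

## A.5 Proof of Theorem 5

For $t\in\mathbb R^K$, let $m(t)$ list the monomials of degrees $1,\dots,r'-1$. By the definition of $r'$, it has at most $\lfloor L/2\rfloor-1$ coordinates. Let $m_0$ be its expectation under $N(0,I_K)$.

The point $m_0$ is interior to the convex hull of $m(\mathbb R^K)$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. So $m_0$ is interior to the hull of finitely many points $m(t)$, and it stays so under small perturbations of them.

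Perturb two copies of these points to obtain finite sets $Z_0,Z_1\subset\mathbb R^K$ in which all points differ from one another in every coordinate. If $r'=1$, take one point in each set.

Let $\zeta$ have independent coordinates, uniform on $[-1,1]$. The moments of $t+\sigma\zeta$ are an affine function of the moments of $t$, and this function tends to the identity as $\sigma\to0$.

For small $\sigma$, there is therefore a law for $t$ on each $Z_y$ with $\mathbb E\,m(t+\sigma\zeta)=m_0$. By Carathéodory's theorem, it can be chosen with at most $\lfloor L/2\rfloor$ support points. Fix such a $\sigma<1$, smaller than one third of every coordinate gap.

Draw $y$ uniformly, and draw the state $t$ from the law on $Z_y$. For a unit vector $v\in\mathbb R^d$, set
$$x^{(k)}=(t_k+\sigma\zeta_k)v+(I-vv^\top)G_k,$$
where the $G_k$ are independent standard Gaussian vectors. Assumptions 1 and 4 hold with $B=B(L,K)$. The value $\langle v,x^{(k)}\rangle$ determines the state. This proves items 1 and 2.

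Under $D_0$, let $\mathbf x$ be standard Gaussian and $y$ be uniform and independent. Our instance has density
$$1+f_v=q_y(\langle v,x^{(1)}\rangle,\dots,\langle v,x^{(K)}\rangle),$$
where $q_y$ is bounded and does not depend on $d$. Put $\beta=\|f_v\|^2$.

By moment matching, the normalized Hermite coefficients $\hat q_y(\alpha)$ vanish for $1\le|\alpha|<r'$. Hence
$$|\langle f_v,f_{v'}\rangle|=\Big|\frac12\sum_y\sum_{|\alpha|\ge r'}\hat q_y(\alpha)^2\langle v,v'\rangle^{|\alpha|}\Big|\le\beta\,|\langle v,v'\rangle|^{r'}.$$

Two random unit vectors have $|\langle v,v'\rangle|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. So there are $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors with all pairwise inner products at most $d^{-1/4}$ in absolute value.

Apply Lemma 1 with $\tau=\sqrt{2\beta}\,d^{-r'/8}$. Answer the algorithm according to $D_0$, and append one query for the error of its predictor. That error is exactly $1/2$ under $D_0$. All answers are valid for a $1-o(1)$ fraction of the vectors $v$, which proves item 3.

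For Gaussian nuisance, take $\zeta\sim N(0,I_K)$. Choose $\sigma$ small enough that thresholding $\langle v,x^{(k)}\rangle$ errs with probability at most $0.01$. The function $q_y$ is still bounded because $\sigma<1$, and the rest of the proof is unchanged. ∎
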